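# ASYMPTOTIC EXACTNESS OF GOAL-ORIENTED ERROR ESTIMATORS ON ADAPTIVE BLOCK MESHES FOR ELLIPTIC PROBLEMS WITH CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study computable dual weighted residual estimators for box-constrained distributed control of semilinear elliptic equations on planar domains made of squares. The discretization uses bilinear elements with hanging nodes and cellwise constant controls. We assume a second-order sufficient condition and convergence of the discrete solutions; both are automatic for the linear-quadratic Poisson problem. We analyze a threshold algorithm which refines blocks of $16\times16$ cells and contains a corner safeguard of arbitrarily small weight $\kappa$. For all but countably many $\kappa$, the area of the cells with hanging nodes tends to zero. As a consequence, the two cost estimators of Vexler and Wollner, and a new three-term estimator for $L^2$-continuous linear quantities of interest, equal the true errors up to $o(N^{-1})$, where $N$ is the number of cells. No saturation assumption or regularity of the active set is needed, nor is strict complementarity unless the marking uses the auxiliary dual variables. The Vexler–Wollner estimator for a quantity of interest is shown to omit a term which can be of leading order. If the error density does not vanish identically, the meshes also minimize the sum of local error products up to an asymptotic factor $1+O(\kappa)$.

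**Key words.** mesh adaptivity, optimal control, dual weighted residuals, effectivity index, hanging nodes, strict complementarity

**AMS subject classifications.** 65N50, 65N30, 65N15, 49M25

## 1. Introduction.

In this paper we ask whether computable goal-oriented estimators for control-constrained problems reproduce the true error on the meshes that an adaptive algorithm generates. We also ask how close these meshes come to the best possible ones.

The dual weighted residual method [6, 7] expresses the error in a functional through residuals, weighted by interpolation errors of unknown functions. Control constraints were incorporated in [13, 21]. Vexler and Wollner [21] replace the unknown weights by patchwise biquadratic interpolants and a postprocessed control. This heuristic step gives two estimators $\eta_1,\eta_2$ for the cost functional and an estimator $\eta_{\rm QI}$ for a quantity of interest. In [21, Table 5.1] the effectivity indices of $\eta_1,\eta_2$ settle at $1.0$ under adaptive refinement, but at $1.2$–$1.3$ under random refinement. Those of $\eta_{\rm QI}$ range from $0.2$ to $2.3$.

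Without constraints, interpolated weights have been justified on uniform meshes for smooth solutions [3] and under a saturation assumption [9]. On coarse meshes approximate weights can be unreliable [19]. The asymptotic exactness results for energy estimators in [1, 22] assume that the locally refined meshes are nearly uniform in a suitable local sense. Closest to our mesh analysis is the work of Moon, von Schwerin, Szepessy, and Tempone [17]; see also [4]. For linear problems they expand the goal error on meshes whose hanging nodes are asymptotically negligible, compute the error density from averaged second differences, and obtain the optimal number of cells up to a factor. The optimality theory in [5, 10, 16] for goal functionals, and in [11] for control constraints, concerns rates for residual upper bounds and does not determine effectivity indices.

However, local uniformity is not evidently preserved by an adaptive loop. Hanging nodes perturb the indicators, perturbed indicators cause wrong refinements, and these create new hanging nodes. The main contribution of this work is a proof that this feedback dies out for an algorithm with a fixed block size, combined with an analysis of the estimators that allows arbitrary active sets.

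We consider the problem
$$
\text{Minimize } J(q,u)=\tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2,\qquad -\Delta u+d(u)+c(u)q=f,\quad q_-\le q\le q_+, \tag{1.1}
$$
with homogeneous Dirichlet conditions on a planar domain made of squares. Both optimization problems computed in [21] have this form. The quantity of interest $I$ is a bounded linear functional on $L^2\times L^2$. We assume a second-order sufficient condition and convergence of the discrete solutions. For all but countably many safeguard weights $\kappa>0$, the algorithm of section 5 then yields
$$
J(q,u)-J(q_h,u_h)=\eta_{1}+o(N^{-1})=\eta_2+o(N^{-1}),\qquad I(q,u)-I(q_h,u_h)=\eta_I+o(N^{-1}).
$$
Here $\eta_I$ is a new estimator built on the auxiliary problem of [21]. If the marking uses only the primal variables, strict complementarity is not required, although the auxiliary solutions are then not known to converge. We know of no earlier proof that a dual weighted residual estimator with interpolated weights is asymptotically exact on meshes generated by a feedback loop.

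The algorithm refines blocks of at least $16\times16$ cells, using geometric thresholds and recovered second derivatives. We prove nothing about bulk marking or marking by the signed local residuals. The safeguard uses the position of the reentrant corners and by itself secures the optimal order. The feedback determines the constant, which we show to be optimal up to $1+O(\kappa)$ whenever the error density does not vanish identically.

Section 2 states the assumptions on the problem. Section 3 introduces the discretization and two conditions on mesh sequences. Section 4 analyzes the estimators under these conditions. Section 5 shows that the adaptive algorithm produces them and compares its meshes with the best ones. Section 6 gives an example in which $\eta_{\rm QI}$ is not asymptotically exact.

## 2. Optimization problem.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain whose closure is the union of a set $\mathcal B_0$ of squares of a uniform axis-parallel grid. We set $V=H^1_0(\Omega)$ and $Q=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$ in $Q$. A set as a subscript restricts the integration to that set.

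In (1.1), let $f,u^d\in Q$ and $\alpha>0$, let $q_-<q_+$ be real numbers, and let $c,d$ be polynomials. We abbreviate $b(q,u)=d(u)+c(u)q$ and use the Lagrangian
$$
\mathcal L(q,u,z)=J(q,u)+(f-b(q,u),z)-(\nabla u,\nabla z).
$$
With $S=(-\Delta)^{-1}\colon Q\to V$ and $\mathcal P(s)=\max(q_-,\min(s,q_+))$, the optimality system for $\xi=(q,u,z)$ is
$$
u=S(f-b(q,u)),\quad z=S(u-u^d-b_u(q,u)z),\quad q=\mathcal P(w),\quad w=c(u)z/\alpha. \tag{2.1}
$$
The multiplier of the constraints is $\mu=\alpha(w-q)$. *Strict complementarity* means that $\omega_0=\{w=q_-\}\cup\{w=q_+\}$ has measure zero. Coefficients without arguments are evaluated at $(q,u)$.

*Assumption 1.* The triple $\xi$ solves (2.1), the operator $-\Delta+b_u$ is injective on $V$, and
$$
\alpha\|p\|^2+\|v\|^2-(b_{uu}zv,v)-2(c'zp,v)>0 \tag{2.2}
$$
for all nonzero $(p,v)\in Q\times V$ with $v=-S(b_uv+cp)$.

This follows from the second-order hypotheses of [21, Lemma 2.1]. We use it through the following lemma.

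**LEMMA 2.1.** *Let Assumption 1 hold, and suppose that*
$$
v=-S(b_uv+cp),\qquad y=S(v-b_uy-b_{uu}zv-c'zp),\qquad \alpha\|p\|^2\le(p,cy+c'zv).
$$
*Then $p=v=y=0$.*

*Proof.* Test the first equation with $y$ and the second with $v$. This shows that the left side of (2.2) equals $\alpha\|p\|^2-(p,cy+c'zv)\le0$. Hence $p=v=0$, and injectivity gives $y=0$. $\square$

Let $r(x)$ be the distance from $x$ to the reentrant corners. If there are none, let it be the distance to a fixed point outside $\bar\Omega$. We denote by $\mathcal W$ the closure of $C^\infty(\bar\Omega)$ in the norm
$$
\|W\|_*^2=\|W\|_{H^1}^2+\int_\Omega r\,|D^2W|^2 .
$$
By Hölder's inequality $\mathcal W\subset W^{2,5/4}(\Omega)$, which embeds compactly into $C(\bar\Omega)$ and $H^1(\Omega)$.

For $F\in Q$, the function $SF$ is the sum of an $H^2$ function and multiples of the cut-off corner functions $r^{2/3}\sin(2\varphi/3)$, all bounded in terms of $\|F\|$; see [12, Chapter 4]. Therefore $S\colon Q\to\mathcal W$ is bounded. In particular $u,z\in\mathcal W$, $w\in W^{2,1}\cap H^1\cap C(\bar\Omega)$, and $q\in H^1\cap C(\bar\Omega)$.

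## 3. Finite element discretization.

### 3.1. Meshes and interpolation.

Repeatedly splitting squares of $\mathcal B_0$ into four gives a partition $\mathcal B$, whose elements we call *blocks*. We require it to be *balanced*: the sides of two blocks sharing a segment differ by at most a factor two.

Fix an even number $M\ge2$. Dividing each block into $M\times M$ *cells* gives a mesh $\mathcal T$, and within each block the cells are grouped into $2\times2$ *patches*. Each hanging node is the midpoint of a patch edge whose endpoints are regular nodes. The side length of the cells is the function $h$. Its value on a block $B$ is $h_B$, and its value for $\mathcal B_0$ is $h_0$.

Let $V_h\subset V$ be the bilinear finite element space and $S_h\colon Q\to V_h$ the Galerkin approximation of $S$. We need four further operators:

- $\Pi$ takes cell averages.
- $j_hW$ interpolates $W$ bilinearly on each cell separately, so it may be discontinuous.
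- $i_hW$ is the continuous cellwise bilinear function that agrees with $W$ at the regular nodes.
- $\pi W_h$ is the continuous patchwise biquadratic function that agrees with $W_h$ at the regular nodes.

Gradients are taken cellwise. The operator $\pi$ is local and preserves constants, so scaling gives $\|\nabla\pi W_h\|\le C\|\nabla W_h\|$.

For a square $K$ of side $H$, put $r_K=H+\min_Kr$. We consider meshes $\mathcal T_\ell$ and numbers $\tau_\ell\to0$ under the following conditions.

**(M1)** Every cell $K\in\mathcal T_\ell$ satisfies $h_K^2\le C\tau_\ell r_K$ and $\tau_\ell^2\le Ch_K$.

**(M2)** The total area of the cells of $\mathcal T_\ell$ with a hanging vertex tends to zero.

The index $\ell$ is usually omitted. Constants are independent of $\ell$, and limits refer to $\ell\to\infty$.

Condition (M1) implies $h\le C\tau^{1/2}$. For a cell, patch, or block $K$ of side $H$ we have $\int_Kr^{-5/3}\le CH^2r_K^{-5/3}$. Hence (M1) and Hölder's inequality give
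$$
H^{4/5}\|D^2W\|_{L^{5/4}(K)}^2\le C\tau\int_Kr\,|D^2W|^2. \tag{3.1}
$$
By the Bramble–Hilbert lemma, a multiple of the left side bounds the squared $H^1$ seminorm and the squared maximum norm of the bilinear and biquadratic interpolation errors on $K$.

**LEMMA 3.1.** *Let (M1) hold and $W\in\mathcal W$. Then*
$$
\|\nabla(W-j_hW)\|+\|\nabla(W-i_hW)\|+\|\nabla(W-\pi i_hW)\|\le C\tau^{1/2}\|W\|_*. \tag{3.2}
$$
*Moreover, uniformly over cellwise bilinear, possibly discontinuous functions $\varphi$,*
$$
\|\nabla(W-\pi i_hW)\|=o(\tau^{1/2}),\qquad |(\nabla(W-j_hW),\nabla\varphi)|\le o(\tau^{1/2})\|\nabla\varphi\|. \tag{3.3}
$$
*If (M2) also holds, then $\|\nabla(i_hW-j_hW)\|=o(\tau^{1/2})$.*

*Proof.* The functions $i_hW$ and $\pi i_hW$ differ from the unconstrained interpolants only through their values at hanging nodes. Those differences are interpolation errors on the neighboring coarser cell or patch. Thus (3.2) follows from (3.1).

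By (3.2) and density, it suffices to prove the other assertions for smooth $W$. If $W$ is quadratic, then $\pi i_hW=W$. Also, on a cell with center $x_K$,
$$
\partial_k(W-j_hW)=(x_k-x_{K,k})\,\partial_k^2W,
$$
which is orthogonal to $\partial_k\varphi$. Taylor expansion therefore gives (3.3) with $O(\tau)$ in place of $o(\tau^{1/2})$. Finally, $\nabla(i_hW-j_hW)$ is bounded by $Ch$ and vanishes on cells without a hanging vertex. $\square$

The next lemma bounds the local effect of hanging nodes with constant one, which will be essential in section 5. Its proof uses the cut-off technique of [18].

**LEMMA 3.2.** *Let (M1) hold. For $F\in Q$, both $E=SF-S_hF$ and $E=SF-\pi S_hF$ satisfy*
$$
\tau^{-1}\|E\|+\tau^{-1/2}\|\nabla E\|+\tau^{-1/4}\|E\|_{L^\infty}\le C\|F\|. \tag{3.4}
$$
*Let $F_\ell\to F$ in $Q$, $W=SF$, and $e_h=S_hF_\ell-j_hSF_\ell$. For every nonnegative $\zeta\in C^1(\bar\Omega)$,*
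$$
\int_\Omega\zeta|\nabla e_h|^2\le\int_\Omega\zeta|\nabla(i_hW-j_hW)|^2+o(\tau). \tag{3.5}
$$
*If (M2) also holds, then*
$$
\|\nabla e_h\|+\|\nabla(SF_\ell-\pi S_hF_\ell)\|=o(\tau^{1/2}). \tag{3.6}
$$

*Proof.* Put $W_h=S_hF$ and $e=W_h-i_hW$. The gradient bounds in (3.4) follow from Céa's lemma, (3.2), and the stability of $\pi$. Duality gives $\|W-W_h\|\le C\tau\|F\|$, and with (3.1) also $\|e\|\le C\tau\|F\|$. An inverse estimate gives
$$
\|e\|_{L^\infty}\le C(\min h)^{-1/8}\|e\|_{L^{16}}\le C\tau^{-1/4}\|\nabla e\|.
$$
On a patch $P$, the function $g=\pi W_h-W_h$ lies in a space of fixed dimension and vanishes at the corners. Hence $h^{-1}\|g\|_P+\|g\|_{L^\infty(P)}\le C\|\nabla g\|_P$. These bounds prove (3.4).

For the remaining assertions we may take $F_\ell=F$, by (3.2) and (3.4). On a patch with center $x_P$,
$$
i_h(\zeta e)=\zeta(x_P)e+i_h\big((\zeta-\zeta(x_P))e\big).
$$
It follows that $\|\nabla i_h(\zeta e)-\zeta\nabla e\|\le C(\|e\|+\|h\nabla e\|)\le C\tau$. Galerkin orthogonality yields $\int\zeta\nabla(W-W_h)\cdot\nabla e=O(\tau^{3/2})$.

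Replacing $\zeta$ by $\Pi\zeta$ and using (3.3), we also have $\int\zeta\nabla(W-j_hW)\cdot\nabla e=o(\tau)$. Subtraction gives $\int\zeta\nabla e_h\cdot\nabla e=o(\tau)$. Since $i_hW-j_hW=e_h-e$,
$$
\int\zeta|\nabla(i_hW-j_hW)|^2=\int\zeta|\nabla e_h|^2+\int\zeta|\nabla e|^2+o(\tau).
$$
This proves (3.5). For (3.6), take $\zeta=1$ and use Lemma 3.1 together with $W-\pi W_h=(W-\pi i_hW)-\pi e$. $\square$

### 3.2. The discrete optimization problem.

With cellwise constant controls, the discrete optimality system reads
$$
u_h=S_h(f-b^h),\quad z_h=S_h(u_h-u^d-b_u^hz_h),\quad q_h=\mathcal P(w_h),\quad w_h=\Pi\hat w,\quad \hat w=c(u_h)z_h/\alpha. \tag{3.7}
$$
The superscript $h$ means evaluation at $(q_h,u_h)$, and all integrals are taken to be exact. We write $u^\ell,z^\ell$ for the functions obtained by applying $S$, instead of $S_h$, to the same two right-hand sides. The postprocessing of [21] is
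$$
\tilde w=c(\pi u_h)\,\pi z_h/\alpha,\qquad \tilde q=\mathcal P(\tilde w),\qquad \tilde\mu=\alpha(\tilde w-\tilde q),
$$
and the discrete multiplier is $\mu_h=\alpha(w_h-q_h)$.

*Assumption 2.* The systems (3.7) have solutions, and those chosen converge to $\xi$ in $Q\times V\times V$. The auxiliary systems (4.4) below have solutions whenever they are used.

*Remark 3.1.* If $c$ is constant and $d=0$, the problem is strictly convex. Assumption 1 then holds, and so does Assumption 2 whenever $\max h\to0$. In the nonconvex case Assumption 2 selects a branch of discrete solutions. No rate is assumed.

The superconvergence analysis of [15] restricts the area of the cells on which the control has kinks. The following estimate lets us avoid such a restriction. It is related to the regularity of truncations studied in [20].

**LEMMA 3.3.** *For $w\in W^{2,1}(\Omega)$ we have $\|\Pi\mathcal P(w)-\mathcal P(\Pi w)\|_{L^1}\le C(\max h)^2\|w\|_{W^{2,1}}$.*

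*Proof.* Since $\mathcal P(s)=q_-+(s-q_-)_+-(s-q_+)_+$, it suffices to treat $\Psi(s)=(s-k)_+$. By Jensen's inequality the norm in question is then $\int\Psi(w)-\int\Psi(\Pi w)$, and it increases when the mesh is coarsened. We may therefore take a uniform mesh of width $\bar h=\max h$. On it, $\Pi=\Pi_2\Pi_1$ is a product of one-dimensional averages.

Let $g\in W^{2,1}$ be given on a side of an initial block. Only subintervals $E$ containing a zero of $g-k$ contribute to $\int\Psi(g)-\int\Psi(\Pi_1g)$, each by at most $\bar h^2\max_E|g'|$.

Divide these subintervals into those with even and odd position. If $E,E'$ are consecutive members of one class, Rolle's theorem gives a zero of $g'$ in their convex hull. Thus $\max_E|g'|$ is bounded by the integral of $|g''|$ over that hull. The hulls have bounded overlap, and for the last member we use $\|g'\|_{L^\infty}\le C\|g\|_{W^{2,1}}$. The total is at most $C\bar h^2\|g\|_{W^{2,1}}$.

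In each initial block, apply this to $w$ on horizontal lines and to $\Pi_1w$ on vertical lines, and integrate. $\square$

**PROPOSITION 3.4.** *Let Assumptions 1 and 2 and (M1) hold. Then the right-hand sides in (3.7) converge in $Q$. The functions $u_h,\pi u_h$ converge uniformly to $u$, the functions $z_h,\pi z_h$ to $z$, and $\hat w,w_h,\tilde w$ to $w$. Moreover,*
$$
\|u-u_h\|+\|z-z_h\|+\|u-\pi u_h\|+\|z-\pi z_h\|+\|w-\hat w\|+\|w-\tilde w\|\le C\tau, \tag{3.8}
$$
$$
\|\nabla(u-u^\ell)\|+\|\nabla(z-z^\ell)\|+\|q_h-\Pi q\|=o(\tau^{1/2}). \tag{3.9}
$$
*If (M2) also holds, then*
$$
\|\nabla(u-\pi u_h)\|+\|\nabla(u_h-j_hu)\|=o(\tau^{1/2}), \tag{3.10}
$$
*and likewise for $z$.*

*Proof.* The right-hand sides converge by Assumption 2, the boundedness of $q_h$, and Sobolev embedding. Uniform convergence follows from (3.4).

Let $\varepsilon=\|u_h-u\|+\|z_h-z\|$, and split $q_h-q=q_h'+q_h''$ with $q_h'=q_h-\mathcal P(\Pi w)$. Since $\mathcal P$ is monotone and nonexpansive,
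$$
\|q_h'\|\le C\varepsilon,\qquad \alpha\|q_h'\|^2\le\alpha(q_h',\hat w-w)=\big(q_h',c(z_h-z)+c'z(u_h-u)\big)+o(\varepsilon^2).
$$
Lemma 3.3 gives
$$
|(q_h'',\varphi)|=|(\mathcal P(\Pi w)-\Pi q,\varphi)+(\Pi q-q,\varphi-\Pi\varphi)|\le C\tau(\|\varphi\|_{L^\infty}+\|\nabla\varphi\|).
$$
By duality, $\|S(cq_h'')\|+\|S(c'zq_h'')\|\le C\tau$. Subtracting (2.1) from (3.7) and using (3.4), we obtain in $Q$
$$
\begin{aligned}
u_h-u&=-S\big(b_u(u_h-u)+cq_h'\big)+O(\tau)+o(\varepsilon),\\
z_h-z&=S\big((1-b_{uu}z)(u_h-u)-b_u(z_h-z)-c'zq_h'\big)+O(\tau)+o(\varepsilon).
\end{aligned}
$$

Suppose that $\varepsilon/\tau\to\infty$ along a subsequence. By compactness of $S$, a further subsequence of $(q_h',u_h-u,z_h-z)/\varepsilon$ converges to some $(p,v,y)$, weakly in the first component and strongly in the others. Then $\|v\|+\|y\|=1$, while the limit satisfies the hypotheses of Lemma 2.1. This contradiction proves $\varepsilon\le C\tau$, and (3.8) follows from (3.4).

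Next, $\|\nabla(u-u^\ell)\|^2\le\|\Delta(u-u^\ell)\|\,\|u-u^\ell\|=o(\tau)$, and the same holds for $z$. The function $\mathcal P(\Pi w)-\Pi q$ is $O(\tau)$ in $L^1$ and $o(1)$ in $L^\infty$. This gives (3.9). Finally, (3.10) follows from (3.6), (3.9), and (3.2) applied to $u-u^\ell$. $\square$

## 4. A posteriori error estimation.

The results of this section hold for every even $M\ge2$. The choice $M=2$ is the usual patch structure.

### 4.1. Error in the cost functional.

The residuals of the three equations in (3.7) are computable, and they satisfy
$$
\rho_u(\varphi)=(\nabla(u^\ell-u_h),\nabla\varphi),\quad \rho_z(\varphi)=(\nabla(z^\ell-z_h),\nabla\varphi),\quad \rho_q(\varphi)=\alpha(q_h-\hat w,\varphi).
$$
With superscripts $\pm$ denoting positive and negative parts, the estimators of [21] are
$$
\begin{aligned}
\eta_1&=\tfrac12\big(\rho_u(\pi z_h-z_h)+\rho_z(\pi u_h-u_h)+\rho_q(\tilde q-q_h)\big),\\
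\eta_2&=\eta_1+\tfrac12(\mu_h,\tilde q-q_h)+\tfrac12\sum_\pm\pm(\tilde\mu^\pm-\mu_h^\pm,\;q_h+\tilde q-2q_\pm).
\end{aligned}
$$

**THEOREM 4.1.** *Under Assumptions 1 and 2, (M1), and (M2),*
$$
J(q,u)-J(q_h,u_h)=\eta_1+o(\tau)=\eta_2+o(\tau)=(\nabla(u-j_hu),\nabla(z-j_hz))-\tfrac\alpha2\|q-\Pi q\|^2+o(\tau).
$$

*Proof.* The identity [21, (4.6)], obtained by applying the trapezoidal rule to $\mathcal L'$, states that
$$
J(q,u)-J(q_h,u_h)=\tfrac12\big(\rho_u(z-z_h)+\rho_z(u-u_h)+\rho_q(q-q_h)-(\mu,q-q_h)\big)+R. \tag{4.1}
$$
Here $R$ is a weighted mean of $\mathcal L'''(\xi-\xi_h,\xi-\xi_h,\xi-\xi_h)$ over the segment from $\xi_h=(q_h,u_h,z_h)$ to $\xi$. As $b$ is affine in $q$, each term of $R$ contains at least two factors from $u-u_h$ and $z-z_h$. All other factors are bounded, so $R=O(\tau^2)$.

For real $s,s'$,
$$
0\le(s-\mathcal Ps)(\mathcal Ps-\mathcal Ps')\le|s-s'|^2,
$$
and the product vanishes unless $0<|s-\mathcal Ps|\le|s-s'|$. It follows that $(\mu,q-\tilde q)=O(\tau^2)$ and
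$$
0\le(\mu,q-q_h)\le\alpha\|w-w_h\|_E^2,\qquad E=\{0<|w-q|\le\|w-w_h\|_{L^\infty}\}.
$$
The measure of $E$ tends to zero. Thus $\|w-\Pi w\|_E=o(\tau^{1/2})$; this is clear for smooth functions and extends to $H^1$ by density. With (3.8) we conclude that
$$
(\mu,q-q_h)=o(\tau),\qquad(\mu,q-\tilde q)=o(\tau). \tag{4.2}
$$

By (3.4) and (3.10), both $\rho_u(z-\pi z_h)$ and $\rho_z(u-\pi u_h)$ are $o(\tau)$. Furthermore,
$$
\rho_q(\varphi)=\alpha(q_h-q,\varphi)-(\mu,\varphi)+\alpha(w-\hat w,\varphi), \tag{4.3}
$$
so $\rho_q(q-\tilde q)=o(\tau)$. This proves the assertion for $\eta_1$.

The complementarity relations $\mu_h^\pm(q_h-q_\pm)=\tilde\mu^\pm(\tilde q-q_\pm)=0$ give $\eta_2-\eta_1=-\frac12(\tilde\mu,\tilde q-q_h)$. This is $o(\tau)$ by (4.2) and $\|\tilde\mu-\mu\|\le C\tau$. The last expression in the theorem follows from (4.1)–(4.3), (3.9), and (3.10). $\square$

*Remark 4.1.* The term $(\mu,q-q_h)$ is the one discarded in the one-sided estimate [21, Theorem 4.1]. By (4.2), that estimate is an equality to leading order for every active set.

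### 4.2. Error in the quantity of interest.

Let $I(q,u)=(g_q,q)+(g_u,u)$ with $g_q,g_u\in Q$. The discrete auxiliary problem of [21, section 4.3] has the optimality system
$$
\begin{aligned}
v_h&=-S_h\big(b_u^hv_h+c(u_h)p_h\big),\\
y_h&=S_h\big(g_u+v_h-b_u^hy_h-b_{uu}^hz_hv_h-c'(u_h)z_hp_h\big),\\
\alpha p_h&=\mathcal P_h(G_h),\qquad G_h=\Pi\hat G,\qquad \hat G=c(u_h)y_h+c'(u_h)z_hv_h-g_q .
\end{aligned} \tag{4.4}
$$
Here $\mathcal P_h(s)=s$ where $q_-<w_h<q_+$, and $\mathcal P_h(s)=0$ where $w_h\notin[q_-,q_+]$. It equals $\max(s,0)$ where $w_h=q_-$ and $\min(s,0)$ where $w_h=q_+$. Thus $\alpha p_h=\theta_hG_h$ with a cellwise constant $\theta_h\in\{0,1\}$, which is $1$ in the first case and $0$ in the second.

Define $v^\ell,y^\ell$ by applying $S$ instead of $S_h$. The residuals of the first two equations then satisfy
$$
\rho_v(\varphi)=(\nabla(v^\ell-v_h),\nabla\varphi),\qquad \rho_y(\varphi)=(\nabla(y^\ell-y_h),\nabla\varphi).
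$$

**LEMMA 4.2.** *Under Assumptions 1 and 2 and (M1), the functions $p_h,v_h,y_h$ and the right-hand sides in (4.4) are bounded in $Q$. Under strict complementarity they converge in $Q$.*

*Proof.* Suppose that $\varepsilon=\|p_h\|+\|v_h\|+\|y_h\|\to\infty$ along a subsequence. By (3.4) and compactness, we may assume that $p_h/\varepsilon$ converges weakly and that $v_h/\varepsilon$ and $y_h/\varepsilon$ converge uniformly. Since $\alpha\|p_h\|^2=(p_h,\hat G)$, Lemma 2.1 shows that the limits vanish. Then also $\|p_h\|/\varepsilon\le\|\hat G\|/(\alpha\varepsilon)\to0$, a contradiction.

Under strict complementarity, $\theta_h$ converges a.e. to the characteristic function $\theta$ of $\{q_-<w<q_+\}$. Every subsequence therefore has a further subsequence converging strongly to a solution $(p,v,y)$ of the continuous analogue of (4.4), with
$$
\alpha p=\theta G,\qquad G=cy+c'zv-g_q .
$$
This solution is unique by Lemma 2.1. $\square$

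We correct the cell averages of the postprocessed function $\tilde w$ by setting
$$
\bar w=\tilde w-\Pi\tilde w+w_h,
$$
and define the computable estimator
$$
\eta_I=\rho_y(\pi u_h-u_h)+\rho_v(\pi z_h-z_h)+\big(\hat G,\;q_h-\mathcal P(\bar w)\big). \tag{4.5}
$$

**THEOREM 4.3.** *Under Assumptions 1 and 2, (M1), and (M2), with or without strict complementarity,*
$$
I(q,u)-I(q_h,u_h)=\eta_I+o(\tau).
$$

*Proof.* By Lemma 4.2 and (3.4), the functions $v_h$, $y_h$, and $\hat G+g_q$ are bounded in $H^1\cap L^\infty$. In particular $\|\hat G-G_h\|\to0$.

Write $e_u=u-u_h$, $e_z=z-z_h$, and $e_q=q-q_h$. Test the difference of the state equations with $y_h$ and that of the adjoint equations with $v_h$. Taylor expansion and Proposition 3.4 give
$$
\begin{aligned}
(\nabla e_u,\nabla y_h)+(b_u^he_u+c(u_h)e_q,\,y_h)&=o(\tau),\\
(\nabla e_z,\nabla v_h)+(b_u^he_z+b_{uu}^hz_he_u+c'(u_h)z_he_q-e_u,\,v_h)&=o(\tau).
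\end{aligned}
$$
Add both left sides to $\rho_y(e_u)+\rho_v(e_z)$. Since $c(u_h)e_z+c'(u_h)z_he_u=\alpha(w-\hat w)+o(\tau)$ in $Q$, the result is
$$
I(q,u)-I(q_h,u_h)=\rho_y(e_u)+\rho_v(e_z)+\alpha(p_h,w-\hat w)-(\hat G,q-q_h)+o(\tau). \tag{4.6}
$$
By (3.10), we may replace $e_u,e_z$ by $\pi u_h-u_h$ and $\pi z_h-z_h$. Because $\Pi\bar w=\Pi\hat w$, we may replace $\hat w$ by $\bar w$. Since $\|w-\bar w\|\le C\tau$, we arrive at
$$
I(q,u)-I(q_h,u_h)-\eta_I=(\hat G,D_h)+o(\tau),\qquad D_h=\theta_h(w-\bar w)-\big(\mathcal P(w)-\mathcal P(\bar w)\big).
$$
We have $|D_h|\le|w-\bar w|$, so $D_h/\tau$ is bounded in $Q$. Also $|\hat G|\le C+|g_q|$. It therefore suffices to prove that $D_h/\tau\to0$ in measure.

Both $w_h$ and $\bar w$ tend to $w$ uniformly. At a point outside $\omega_0$, this implies $D_h=0$ for all large $\ell$.

On $\omega_0$ the value $w$ is exactly a kink of $\mathcal P$. If $w_h$ and $\bar w$ lie strictly on the same side of it, then for large $\ell$ the number $\theta_h$ is the secant slope of $\mathcal P$ between $w$ and $\bar w$. So $D_h=0$ in that case. Otherwise $w$ lies between $w_h$ and $\bar w$, and
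$$
|D_h|\le|\bar w-w_h|\le|w-\Pi w|+|(1-\Pi)(\tilde w-w)|.
$$
By (3.8) and (3.10), the last term has $L^1$ norm at most $C\tau^{1/2}\|\nabla(\tilde w-w)\|_{L^1}=o(\tau)$.

For the other term, note that $\nabla w=0$ and $D^2w=0$ a.e. on $\omega_0$. At almost every point, a $W^{2,1}$ function differs from its second-order Taylor polynomial by $o(R^2)$ in the mean over discs of radius $R$ [23, Theorem 3.4.2]. Hence $w-\Pi w=o(h^2)=o(\tau)$ at almost every point of $\omega_0$. $\square$

### 4.3. Comparison with the estimator $\eta_{\rm QI}$.

Following [21, (4.48), (4.49)], put
$$
\tilde G=c(\pi u_h)\pi y_h+c'(\pi u_h)\,\pi z_h\,\pi v_h-g_q,\quad \alpha\tilde p=\mathcal P_h(\tilde G),\quad\tilde\nu=\tilde G-\alpha\tilde p,\quad\nu_h=G_h-\alpha p_h .
$$
We write $\delta q=\tilde q-q_h$, and likewise $\delta p,\delta\mu,\delta\nu$. The splitting $\tilde\nu=\tilde\nu^+-\tilde\nu^-$ is not spelled out in [21]. We take $\tilde\nu^\pm$ to be supported where $q_h=q_\pm$, as $\nu_h^\pm$ is. The fourteen terms of $\eta_{\rm QI}$ then combine to
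$$
\begin{aligned}
\eta_{\rm QI}={}&\tfrac12\big(\rho_u(\pi y_h-y_h)+\rho_z(\pi v_h-v_h)+\rho_v(\pi z_h-z_h)+\rho_y(\pi u_h-u_h)\big)\\
&+\tfrac12\big(\alpha(w_h-\hat w,\delta p)+(G_h-\hat G,\delta q)+(\delta\mu,\tilde p+p_h)+(\delta\nu,\delta q)\big).
\end{aligned} \tag{4.7}
$$

**THEOREM 4.4.** *Under Assumptions 1 and 2, (M1), (M2), and strict complementarity,*
$$
I(q,u)-I(q_h,u_h)=\eta_{\rm QI}+(\tilde\nu,q_h-\tilde q)+o(\tau).
$$

*Proof.* By Lemma 4.2, estimate (3.6) now applies to $v_h$ and $y_h$ as well. Hence the first line of (4.7) equals $\rho_y(e_u)+\rho_v(e_z)+o(\tau)$.

We have $\|\tilde w-\hat w\|+\|\tilde G-\hat G\|\le C\tau$ and $\|\delta p\|+\|\delta q\|\to0$. So we may replace $\hat w,\hat G$ by $\tilde w,\tilde G$ in the second line. The identities
$$
\alpha(\tilde w-w_h)=\alpha\,\delta q+\delta\mu,\qquad\tilde G-G_h=\alpha\,\delta p+\delta\nu
$$
reduce that line to $(\delta\mu,p_h)-\alpha(\delta p,\delta q)+o(\tau)$.

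Since $|\omega_0|=0$, the argument for $D_h$ also works with $\tilde w$ in place of $\bar w$. Up to $o(\tau)$, the third and fourth terms on the right of (4.6) therefore add up to
$$
\alpha(p_h,\tilde w-w_h)-(\tilde G,\delta q)=(\delta\mu,p_h)-\alpha(\delta p,\delta q)-(\tilde\nu,\delta q).
$$
Comparing the two expressions proves the theorem. $\square$

*Remark 4.2.* This does not contradict the identity in [21, Theorem 4.3]. There $\tilde\nu^\pm$ must be supported in the exact active sets, whereas the computed $\tilde\nu$ is supported in the discrete ones. Section 6 shows that the additional term can be of order $\tau$.

## 5. Adaptive mesh refinement.

### 5.1. The algorithm.

The refinement is driven by a family $(W^i)$ of variables, chosen in one of two ways:

- **(P)** The variables are $u,z,q$.
- **(D)** The variables are $u,z,q,v,y,G$. In this case we assume strict complementarity and that $g_q$ is in $H^1$ on each initial block.

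We call $u,z,v,y$ *state variables* and $q,G$ *control variables*. Their local best approximation errors on a square $K$ are, respectively,
$$
E_K^i=\min_{\varphi\ \rm bilinear}\|\nabla(W^i-\varphi)\|_K\qquad\text{and}\qquad E_K^i=\min_{\varphi\in\mathbb R}\|W^i-\varphi\|_K .
$$
For a symmetric matrix $(\lambda_{ik})$ with nonnegative entries, we measure a mesh by
$$
\mathcal E(\mathcal T)=\sum_{K\in\mathcal T}\sum_{i,k}\lambda_{ik}E_K^iE_K^k .
$$
Three natural choices of the inner sum are:

- $E_K^uE_K^z+\frac\alpha2(E_K^q)^2$ for the cost functional;
- $E_K^uE_K^y+E_K^zE_K^v+E_K^qE_K^G$ for the quantity of interest;
- $(E_K^u)^2+(E_K^z)^2+(E_K^q)^2$ for the natural norm.

Put $A(W)=(\partial_1^2W,\partial_2^2W)$. Set $a^i=|A(W^i)|/\sqrt{12}$ for state variables and $a^i=|\nabla W^i|/\sqrt{12}$ for control variables. For quadratic and affine functions, respectively, $E_K^i=h_K^2a^i$. By Lebesgue differentiation, $E_K^i/h_K^2\to a^i(x)$ as $K$ shrinks to $x$, for almost every $x$. Given $\kappa>0$, we define the integrable densities
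$$
\phi_0=\Big(\sum_{i,k}\lambda_{ik}a^ia^k\Big)^{1/2},\qquad\phi=(\phi_0^2+\kappa^2r^{-2})^{1/2}.
$$

These densities are approximated on each block $B$ as follows. Let $X_k$ be the cellwise constant function equal to the $k$th coordinate of the cell center relative to the center of $B$. Define
$$
A_B(W_h)=\Big(\frac{(\partial_kW_h,X_k)_B}{\|X_k\|_B^2}\Big)_{k=1,2},\qquad\text{where }\ \|X_k\|_B^2=\tfrac1{12}(M^2-1)h_B^2|B| .
$$
Then $A_B(j_hW)=A(W)$ for quadratic $W$. For state and control variables, respectively, set
$$
a_B^i=\frac{|A_B(W_h^i)|}{\sqrt{12}}\qquad\text{and}\qquad a_B^i=\frac{\|\tilde W^i-W_h^i\|_B}{h_B|B|^{1/2}}.
$$
Finally, let $\phi_B=\big(\sum\lambda_{ik}a_B^ia_B^k+\kappa^2r_B^{-2}\big)^{1/2}$.

**Adaptive block refinement**

1. Choose an even $M\ge16$, $\kappa>0$, and $\tau_0>0$. Set $\ell=0$.
2. Solve (3.7) on the mesh $\mathcal T_\ell$ given by $\mathcal B_\ell$. In case (D), also solve (4.4).
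3. Set $\tau_{\ell+1}=\frac35\tau_\ell$. Mark all blocks with $h_B^2\phi_B>\tau_{\ell+1}$.
4. Split once every marked block, and every block reached from a marked one by a chain of edge neighbors each having twice the side of its predecessor. This gives a balanced partition $\mathcal B_{\ell+1}$.
5. Increase $\ell$ by one and return to step 2.

Equidistribution with a computed density that is bounded from below goes back to [17]. We write $N_\ell=\#\mathcal T_\ell$. The *ideal mesh size* $h_\ell^*(x)\in h_02^{\mathbb Z}$ is defined by
$$
\tfrac14\tau_\ell<h_\ell^*(x)^2\phi(x)\le\tau_\ell .
$$

To each split block $B$ we assign a *cause*. This is $B$ itself if $B$ is marked, and otherwise the first block of a chain as in step 4. The block $B$ touches or equals the dyadic square of its own size that contains its cause. Thus a marked block causes at most eight blocks of each size to be split.

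We call $\kappa$ *admissible* if every level set of $\phi$ has measure zero. All but countably many $\kappa$ are admissible. Indeed, two level sets belonging to different values of $\kappa$ intersect within a level set of $r$, which is a null set. So only countably many of them can have positive measure.

### 5.2. The meshes generated by the algorithm.

Assumptions 1 and 2 are in force in this subsection. We treat the safeguard as an extra index $0$, with $a^0=1/r$, $a_B^0=1/r_B$, $\lambda_{00}=\kappa^2$, and no mixed coefficients. Numbers attached to blocks are identified with piecewise constant functions.

First we verify (M1). An unmarked block satisfies $\kappa h_B^2/r_B\le\tau_{\ell+1}$, and splitting reduces $h_B^2/r_B$ by at least a factor two. Induction gives $h_B^2\le C\tau_\ell r_B$. Also $h\ge2^{-\ell}h_0$ and $(3/5)^2<1/2$. So (M1) holds regardless of the computed solutions.

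For state variables put $e_h^i=W_h^i-j_hW^{i,\ell}$, where $W^{i,\ell}$ is $u^\ell$, $z^\ell$, $v^\ell$, or $y^\ell$. Lemma 3.2 applies to these functions by Proposition 3.4 and Lemma 4.2. For all other indices put $e_h^i=0$.

**LEMMA 5.1.** *There are blockwise constant functions $\bar a^i\ge0$ and $\epsilon^i$ such that*
$$
|a_B^i-\bar a_B^i|\le\frac{\|\nabla e_h^i\|_B}{h_B|B|^{1/2}\sqrt{M^2-1}}+\epsilon_B^i,\qquad\|h\epsilon^i\|^2=o(\tau). \tag{5.1}
$$
*The functions $\bar a^i$ are bounded in $L^{5/4}(\Omega)$. For almost every $x_0$, with $U_R$ the disc of radius $R$ about $x_0$,*
$$
\lim_{R\to0}\limsup_{\ell\to\infty}\frac1{|U_R|}\int_{U_R}|\bar a^i-a^i(x_0)|^2=0. \tag{5.2}
$$

*Proof.* For the index $0$, take $\bar a_B^0=1/r_B$, which is at most $\sqrt2/r$ on $B$.

For a state variable, take $\bar a_B^i=|A_B(j_hW^i)|/\sqrt{12}$ and $\epsilon_B^i=|A_B(j_h(W^{i,\ell}-W^i))|$. The inequality in (5.1) follows from the Cauchy–Schwarz inequality. Since $A_Bj_h$ annihilates affine functions,
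$$
|A_B(j_hW)|\le C|B|^{-4/5}\|D^2W\|_{L^{5/4}(B)}.
$$
This gives the $L^{5/4}$ bound. With (3.1) it also gives $\|h\epsilon^i\|^2\le C\tau\|W^{i,\ell}-W^i\|_*^2=o(\tau)$. Applying it to $W^i$ minus a quadratic with Hessian $D^2W^i(x_0)$ proves (5.2) at the $L^2$ Lebesgue points of $D^2W^i$.

For a control variable, take $\bar a_B^i=\|W^i-\Pi W^i\|_B/(h_B|B|^{1/2})$. Poincaré's inequality gives an $L^2$ bound, and (5.2) follows in the same way as above. It remains to show that
$$
\|(\tilde W^i-W_h^i)-(W^i-\Pi W^i)\|=o(\tau^{1/2}).
$$
For $q$ this follows from (3.8) and (3.9). For $G$, let $G^\ell=cy^\ell+c'zv^\ell-g_q$. Then $\|\tilde G-G^\ell\|+\|\hat G-G^\ell\|\le C\tau$ and $G^\ell-G\to0$ in $H^1$, which proves the claim. $\square$

**LEMMA 5.2.** *We have $\tau_\ell N_\ell\le C$. If (M2) holds, then for every $\epsilon>0$*
$$
\limsup_{\ell\to\infty}\ \tau_\ell\,\#\{K\in\mathcal T_\ell:\ h_K^2\le\epsilon\tau_\ell\}\le C\epsilon^{1/4}. \tag{5.3}
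$$

*Proof.* We first count marked blocks. Put $\bar a=\sum_i\bar a^i$ and $n_B=\sum_i|a_B^i-\bar a_B^i|$. By (5.1) and Lemma 3.2, $\beta_\ell=\|hn\|^2/\tau_\ell$ is bounded, and it tends to zero under (M2).

A marked block satisfies $\tau_\ell\le Ch_B^2\max(n_B,\bar a_B)$. Hence either $\tau_\ell^2\le C\|hn\|_B^2$ or $\tau_\ell^{5/4}\le Ch_B^{1/2}\int_B\bar a^{5/4}$. The number of blocks with $h_B\le\bar h$ that are marked in step $\ell$ is therefore at most
$$
C\beta_\ell\tau_\ell^{-1}+C\tau_\ell^{-5/4}\min(\bar h^{1/2},\tau_\ell^{1/4}). \tag{5.4}
$$

Next we count split blocks, adapting the argument of [8]. Let $B$ be a split block of side $H$, and let $B_1$ be its cause. As long as the side $H_j$ of $B_j$ is less than $H$, let $B_{j+1}$ be the cause of the parent of $B_j$. These blocks were marked in successively earlier steps. They are thus distinct, their sides are at most $H$, and the last one has side $H$.

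In the maximum norm, the centers of $B$ and $B_1$ are at most $2H$ apart, and those of $B_j$ and $B_{j+1}$ are at most $5H_j$ apart. Stop the sequence when $\sum H_j$ first reaches $H$. This shows that
$$
1\le\sum_{B'}H_{B'}/H,
$$
where $B'$ runs over the blocks marked so far that have side at most $H$ and center within $7H$ of the center of $B$.

When we sum over $B$, each $B'$ occurs for at most $15^2$ blocks of each side $2^jH_{B'}$, so its total weight is at most $450$. Consequently, up to any step and below any size, the number of split blocks is at most $450$ times the number of marked blocks.

Now sum (5.4) over the steps preceding $\ell$. The choice $\bar h=\infty$ gives the first assertion, and $\bar h^2=4\epsilon\tau_\ell$ gives (5.3). $\square$

**THEOREM 5.3.** *Let Assumptions 1 and 2 hold, let the variables be chosen as in (P) or (D), and let $\kappa$ be admissible. For every even $M\ge16$ and every $\tau_0>0$, the meshes of the algorithm satisfy (M1) and (M2). Moreover,*
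$$
|\{h_\ell\ne h_\ell^*\}|\to0,\qquad N_\ell=\int_\Omega(h_\ell^*)^{-2}+o(\tau_\ell^{-1}). \tag{5.5}
$$
*In particular, all accumulation points of $\tau_\ell N_\ell$ lie between $\|\phi\|_{L^1}$ and $4\|\phi\|_{L^1}$.*

*Proof.* Let $D_\ell$ be the union of $\{h_\ell\ne h_\ell^*\}$ and the cells with a hanging vertex. We show that every subsequence has a further subsequence along which $|D_\ell|\to0$. The idea is to follow the local density of wrongly sized blocks backward through the loop. A single step can amplify this density by an arbitrarily large factor, but the geometric mean of the factors is less than one.

*Step 1: localization.* By Lemma 5.2, the functions $\tau_\ell^{1/2}/h_\ell$ are bounded in $Q$. We pass to a subsequence $\mathbb L$ along which, weakly in $Q$ and for every $n\ge0$,
$$
1_{D_\ell}\rightharpoonup Y,\qquad\tau_{\ell-n}^{1/2}/h_{\ell-n}\rightharpoonup Y_n,
$$
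and along which $\log_4(h_0^2/\tau_\ell)$ converges modulo $1$ to some $\vartheta_0$. Since $\sup_n\|Y_n\|<\infty$, the series $\sum_{n\ge1}n^{-2}Y_n$ converges a.e.

Put $\sigma=\log_4(5/3)$. Almost every $x_0\in\Omega$ has the following properties:

- It is a Lebesgue point of $Y$, of all $Y_n$, and of $\phi$, and an $L^2$ Lebesgue point of the Hessians of the state variables.
- It satisfies (5.2) and $Y_n(x_0)=O(n^2)$.
- The *margins* $m_n=\operatorname{dist}(\vartheta_0+\log_4\phi(x_0)-n\sigma,\ \mathbb Z)$ are all positive.

The last property uses the admissibility of $\kappa$. Fix such a point. Our aim is $Y(x_0)=0$. In Steps 1–4, $\phi$ and $a^i$ stand for their values at $x_0$.

For nonnegative functions $F_\ell$ attached to the meshes, define
$$
\langle F\rangle_n=\limsup_{R\to0}\ \limsup_{\ell\in\mathbb L}\frac1{|U_R|}\int_{U_R}F_{\ell-n}.
$$
This functional is subadditive and obeys the Cauchy–Schwarz and Minkowski inequalities. Enlarging the disc of integration by a factor $1+\epsilon$ multiplies it by $(1+\epsilon)^2$. Hence (3.5) passes to these averages without loss. The same holds for estimates that charge one block to another at distance $o(1)$.

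Set
$$
t=\frac{h^2\phi}{\tau},\qquad\Gamma(t)=\begin{cases}t,&t>1,\\0,&1/4<t\le1,\\t^{-1/2},&t\le1/4,\end{cases}\qquad\Theta_n=\langle\Gamma(t)\rangle_n .
$$
Since $t$ is bounded above,
$$
\Theta_n\le C(x_0)\,(1+Y_n(x_0))=O(n^2). \tag{5.6}
$$

*Step 2: the effect of hanging nodes on the indicators.* Let $W=W^i$ be a state variable and $A=A(W)(x_0)$. By (3.1) and the Lebesgue property, we may replace $W$ by a quadratic with Hessian $D^2W(x_0)$ in $\langle|\nabla(i_hW-j_hW)|^2/\tau\rangle_n$.

For this quadratic, $i_hW-j_hW$ vanishes at regular nodes. At the hanging midpoint of an edge of length $H$ in direction $k$ it equals $H^2A_k/8$. The bilinear stiffness matrix of a square has largest eigenvalue $1$, and a hanging node is a vertex of two cells. So the node contributes at most $H^4A_k^2/32$ to the energy.

Charge the node to the adjacent coarse block if that block has $t>1$. Otherwise charge it to the adjacent fine block, which then has $t\le1/4$. A block $B$ of the first kind receives at most $M$ nodes per side, with total energy at most
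$$
\frac{Mh_B^4|A|^2}{16}=\frac{\tau|A|^2}{16M\phi}\int_Bt .
$$
A block of the second kind receives at most $M/2$ nodes per side, each with $H=2h_B$. This gives eight times the same expression, and $8t\le t^{-1/2}$ for $t\le1/4$. Thus (3.5) yields
$$
\langle|\nabla e_h^i|^2/\tau\rangle_n\le\frac{12(a^i)^2}{16M\phi}\,\Theta_n .
$$
With Lemma 5.1 we obtain, for every index $i$,
$$
\langle t\,|a_B^i-a^i|^2\rangle_n\le\frac{3(a^i)^2}{4M(M^2-1)}\,\Theta_n\le\frac{(a^i)^2}{5440}\,\Theta_n. \tag{5.7}
$$

Let $Z_B$ be the sum of those terms $\lambda_{ik}a_B^ia_B^k$ for which $a^ia^k=0$. By (5.7) and the Cauchy–Schwarz inequality, $\langle tZ\rangle_n=0$. The weights $\varpi_i=\phi^{-2}\sum_k\lambda_{ik}a^ia^k$ sum to one. Define
$$
\gamma_B=\Big(\sum_{a^i>0}\varpi_i\,(a_B^i/a^i-1)^2\Big)^{1/2}+Z_B^{1/2}/\phi .
$$
For $x,x'\ge0$ we have $1-|x-1|-|x'-1|\le xx'\le\frac12(x^2+x'^2)$. Together with (5.7), this gives
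$$
1-2\gamma_B\le\phi_B^2/\phi^2\le(1+\gamma_B)^2,\qquad\langle t\gamma^2\rangle_n\le\Theta_n/5440. \tag{5.8}
$$

*Step 3: one pass through the loop.* Consider a block $B$ of the mesh with index $\ell-n-1$, and put $s=\frac53t$. The block is marked exactly when $s\phi_B/\phi>1$. On the next mesh, $t$ takes the value $t'=s/4$ if $B$ is split and $t'=s$ otherwise.

The number $m=\operatorname{dist}(\log_4s,\mathbb Z)\le\frac12$ is the same for all blocks and tends to $m_n$. There are four cases.

(a) If $s>1$ and $B$ is split, then $\Gamma(t')\le\frac5{12}\Gamma(t)$.

(b) If $s\le1$ and $B$ is not split, then $\Gamma(t')\le\sqrt{3/5}\,\Gamma(t)$.

(c) If $s>1$ and $B$ is not split, then $B$ is unmarked. By (5.8),
$$
\gamma_B\ge\tfrac12(1-s^{-2})\ge\tfrac12(1-16^{-m})\ge\tfrac34m .
$$
Hence $\Gamma(t')=s\le2m^{-2}s\gamma_B^2$.

(d) If $s\le1$ and $B$ is split, its cause $B'$ is a marked block with a value $s'\le s$. By (5.8), $\gamma_{B'}\ge1/s'-1$. Measure area in units of $M^2\tau_{\ell-n}/\phi$, so that $|B|=s$. Then
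$$
\int_B\Gamma(t')=2\sqrt s,\qquad\int_{B'}s'\gamma_{B'}^2\ge(1-s')^2 .
$$
If $s'>1/4$, the only block of type (d) caused by $B'$ is $B'$ itself. It contributes at most $2\le2m^{-2}(1-s')^2$, because $1-s'\ge1-4^{-m}\ge m$. If $s'\le1/4$, then $B'$ causes at most eight such blocks of each size. Together they contribute at most
$$
16\,(1+\tfrac12+\tfrac14+\cdots)=32\le57(1-s')^2 .
$$

By (5.8), $\langle s\gamma^2\rangle_{n+1}\le\Theta_{n+1}/3264$. Adding the four cases gives
$$
\Theta_n\le\Big(\sqrt{\tfrac35}+\frac{57+2m_n^{-2}}{3264}\Big)\Theta_{n+1}\le\frac45\Big(1+\frac1{(36m_n)^2}\Big)\Theta_{n+1}. \tag{5.9}
$$

*Step 4: many passes.* Let $L(m)$ be the logarithm of the last factor in (5.9). Since $\int_{\mathbb R}\log(1+a^2/x^2)\,dx=2\pi a$ for $a>0$,
$$
\int_{-1/2}^{1/2}L(|x|)\,dx\le\log\frac45+\frac\pi{18}<-0.04. \tag{5.10}
$$

The number $\sigma=\log(5/3)/\log4$ is irrational. By Baker's theorem [2, Theorem 3.1], $\operatorname{dist}(k\sigma,\mathbb Z)\ge C^{-1}k^{-C}$ for all $k\ge1$. Consequently, $n$ consecutive points of the rotation by $\sigma$ have discrepancy $O(n^{-\delta})$ for some $\delta>0$ [14, Chapter 2, Theorem 3.2].

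The margins are positive and have infimum zero. So there are infinitely many $n$ with $m_n<m_j$ for all $j<n$. For these $n$ and all $j<n$,
$$
2m_j\ge m_j+m_n\ge\operatorname{dist}((n-j)\sigma,\mathbb Z)\ge C^{-1}n^{-C}.
$$
We may therefore truncate $L$ from above at a height $O(\log n)$ without changing $L(m_0),\dots,L(m_{n-1})$. The truncated function has variation $O(\log n)$ and still satisfies (5.10).

Koksma's inequality bounds the difference between the sample mean and the integral by variation times discrepancy [14, Chapter 2, Theorem 5.1]. Hence $\sum_{j<n}L(m_j)\le-0.04\,n+o(n)$ for these $n$. By (5.9) and (5.6),
$$
\Theta_0\le e^{-0.04n+o(n)}\,O(n^2)
$$
for infinitely many $n$. Thus $\Theta_0=0$.

*Step 5: conclusion.* We have $\Gamma(t)\ge1$ wherever $h_\ell\ne h_\ell^*(x_0)$, and Step 2 charged every hanging node to such a block. So the local average $\langle\cdot\rangle_0$ vanishes for the characteristic function of these blocks and of the cells with a hanging vertex.

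For large $\ell\in\mathbb L$, we have $h_\ell^*(x)=h_\ell^*(x_0)$ whenever $|\log_4\phi(x)-\log_4\phi(x_0)|<m_0/2$. This set has density one at $x_0$. Therefore $Y(x_0)=\langle1_D\rangle_0=0$. It follows that $Y=0$ a.e., which proves (M2) and the first part of (5.5).

Finally, $\tau N=\int\tau/h^2$. By (5.3), the contribution of $\{h\ne h^*\}$ to this integral is at most $C\epsilon^{1/4}+|D_\ell|/\epsilon+o(1)$ for every $\epsilon>0$. Since $\phi\le\tau/(h^*)^2\le4\phi$ and $\phi\in L^1$, the remaining assertions follow. $\square$

*Remark 5.1.* The block structure alone does not imply (M2). In a checkerboard of two block sizes, the cells with a hanging vertex fill a fraction of order $1/M$ of the domain, however fine the mesh is.

### 5.3. Exactness and optimality.

Combining Theorem 5.3 with section 4 gives the result announced in the introduction.

**THEOREM 5.4.** *Under the hypotheses of Theorem 5.3, for every bounded linear functional $I$ on $Q\times Q$,*
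$$
J(q,u)-J(q_h,u_h)=\eta_1+o(N_\ell^{-1})=\eta_2+o(N_\ell^{-1}),\qquad I(q,u)-I(q_h,u_h)=\eta_I+o(N_\ell^{-1}).
$$
*For each of these estimators $\eta$, the effectivity index tends to one along every subsequence on which $N_\ell|\eta|$ is bounded away from zero. Furthermore,*
$$
J(q,u)-J(q_h,u_h)=\frac1{12}\int_\Omega(h_\ell^*)^2\Big(A(u)\cdot A(z)-\frac\alpha2|\nabla q|^2\Big)+o(N_\ell^{-1}). \tag{5.11}
$$

*Proof.* Only (5.11) remains to be shown. Compare its leading term with the last expression in Theorem 4.1. With smooth functions in place of $u,z,q$, they agree up to $o(\tau)$ by Taylor expansion and (5.5). After division by $\tau$, both are uniformly bounded quadratic forms on $\mathcal W\times\mathcal W\times H^1$, by (3.2), Poincaré's inequality, and $(h^*)^2\le\tau r/\kappa$. Density gives the general case. $\square$

*Remark 5.2.* The condition on $N_\ell|\eta|$ involves computed quantities only. It excludes cancellation in the leading term of the signed error, which (5.11) allows.

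Let $\mathcal E_{\min}(N)$ be the minimum of $\mathcal E$ over all meshes with at most $N$ cells that arise from $\mathcal T_0$ by repeatedly splitting cells into four. These competitors need not be balanced or have any block structure.

**THEOREM 5.5.** *Under the hypotheses of Theorem 5.3, suppose that $\phi_0\not\equiv0$ and $\epsilon=\kappa\|1/r\|_{L^1}/\|\phi_0\|_{L^1}<1/9$. Then*
$$
\limsup_{\ell\to\infty}\frac{\mathcal E(\mathcal T_\ell)}{\mathcal E_{\min}(N_\ell)}\le\frac{1-\epsilon}{1-9\epsilon}.
$$

*Proof.* For a cell $K$, put $\psi_K^2=h_K^{-4}\sum\lambda_{ik}E_K^iE_K^k$, so that $\mathcal E(\mathcal T)=\int h^2\psi^2$.

On $\mathcal T_\ell$, the function $h^2\psi^2/\tau$ is bounded by the cell averages of a fixed integrable function, by (3.1) and Poincaré's inequality. It is therefore uniformly integrable. Since $\psi\to\phi_0$ a.e., (5.5) gives
$$
\mathcal E(\mathcal T_\ell)=\int(h^*)^2\phi_0^2+o(\tau)\ge\frac\tau4(1-\epsilon)\|\phi_0\|_{L^1}+o(\tau). \tag{5.12}
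$$
Here we used $\phi_0^2/\phi\ge2\phi_0-\phi$ and $\phi-\phi_0\le\kappa/r$.

For $s\ge0$, define
$$
\Lambda_\tau(s)=\inf_{H\in h_02^{\mathbb Z}}\Big(\frac{H^2s^2}\tau+\frac\tau{4H^2}\Big).
$$
If $s>0$, the infimum is attained when $H^2s/\tau\in(1/4,1]$. Thus $\Lambda_\tau(s)\le\frac54s$, and $\Lambda_\tau$ has Lipschitz constant at most $2$. By (5.5) and (5.12),
$$
\frac{\mathcal E(\mathcal T_\ell)}\tau+\frac{\tau N_\ell}4\le\int\Lambda_\tau(\phi)+o(1)\le\int\Lambda_\tau(\phi_0)+2\epsilon\|\phi_0\|_{L^1}+o(1). \tag{5.13}
$$

Now take a minimizing mesh with at most $N_\ell$ cells, and on it put $T_\ell=h^2\psi^2/\tau+\tau/(4h^2)$. At almost every $x$ with $\phi_0(x)>0$, the numbers $\psi_K$ with $K\ni x$ are bounded away from zero. This is because they tend to $\phi_0(x)$ and the $E_K^i$ increase with $K$.

Along any subsequence with $T_\ell(x)\le\frac54\phi_0(x)$, the cell containing $x$ must therefore shrink, and then
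$$
T_\ell(x)\ge\Lambda_\tau(\psi(x))=\Lambda_\tau(\phi_0(x))+o(1).
$$
Hence $(\Lambda_\tau(\phi_0)-T_\ell)_+\to0$ a.e. By dominated convergence,
$$
\frac{\mathcal E_{\min}(N_\ell)}\tau+\frac{\tau N_\ell}4\ge\int T_\ell\ge\int\Lambda_\tau(\phi_0)+o(1).
$$
Subtracting this from (5.13) gives $\mathcal E(\mathcal T_\ell)-\mathcal E_{\min}(N_\ell)\le2\epsilon\tau\|\phi_0\|_{L^1}+o(\tau)$. Together with (5.12), this yields the assertion. $\square$

*Remark 5.3.* By (3.3), (3.9), and (3.10), the actual cell errors of $u_h,z_h,q_h$ differ from $E_K^u,E_K^z,E_K^q$ by $o(\tau^{1/2})$ in $\ell^2$. For the third choice of $\mathcal E$ in section 5.1, the numerator in Theorem 5.5 may therefore be replaced by
$$
\|\nabla(u-u_h)\|^2+\|\nabla(z-z_h)\|^2+\|q-q_h\|^2 .
$$
The denominator is a lower bound for the same error of any cellwise bilinear and cellwise constant approximation on any competing mesh.

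## 6. An example.

We show that the additional term in Theorem 4.4 cannot be dropped, even for uniform meshes and a linear-quadratic problem.

Let $\Omega=(0,1)^2$, $c=-1$, $d=0$, $\alpha=1$, and $q_\pm=\pm1$. Choose a nonnegative $w\in C_c^\infty(\Omega)$ with
$$
|\{w=1\}|=0,\qquad w=x_1+\tfrac23\ \text{ on }[\tfrac14,\tfrac12]^2.
$$
For $f=-\mathcal P(w)$ and $u^d=-\Delta w$, the solution is $(q,u,z)=(\mathcal P(w),0,-w)$. Let $\theta$ be the characteristic function of $\{w<1\}$, and take $g_q=-1$ and $g_u=-S\theta$. The limiting auxiliary solution is $(p,v,y)=(\theta,S\theta,0)$, so $\tilde G\to1$ uniformly. For large $\ell$ it follows that
$$
(\tilde\nu,q_h-\tilde q)\ge\frac12\int_{\{w_h\ge1\}}(1-\tilde w)_+ .
$$

Use uniform meshes with $M=2$, $h=4^{-\ell}$, and $\tau=h^2$. They satisfy (M1) and (M2). The line $x_1=1/3$ crosses $1/(4h)$ cells $K$ of $[\frac14,\frac12]^2$, and on each of them
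$$
\Pi w=1+\frac h6,\qquad\int_K(1-w)_+=\frac{h^3}{18}.
$$
Since $\|w_h-\Pi w\|\le Ch^2$, all but a bounded number of these cells satisfy $w_h\ge1$. The $L^1$ norm of $w-\tilde w$ on their union is $O(h^{5/2})$. Theorem 4.4 therefore gives
$$
I(q,u)-I(q_h,u_h)-\eta_{\rm QI}\ge\frac{h^2}{144}+o(h^2).
$$
The error itself is $O(h^2)$ by (3.8) and Lemma 3.3. Hence the effectivity index of $\eta_{\rm QI}$ does not tend to one, whereas $\eta_I$ reproduces the error up to $o(h^2)$.
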